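# A Short Proof of the Implicit Bias of Adam and Muon on Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Gronich and Vardi on momentum-based optimizers and smooth homogeneous models. It states that, under a decaying learning rate, a limiting parameter direction with positive margin satisfies the KKT conditions of a max-margin problem whose norm is set by the optimizer. We give a short, elementary proof. It covers approximate steepest descent, normalized and unnormalized momentum steepest descent, Muon, Muon-Signum, Adam and Muon-Adam, together with the extension to non-smooth models, and it adds no assumptions. The argument rests on three scalar differential inequalities: one for the loss, one for the momentum error, and one for a variance-like potential of Adam.

## 1 Introduction

An overparameterized network can fit its training data in many ways, and the optimizer decides which fit is found. For homogeneous classifiers, this *implicit bias* is usually described by a margin maximization problem.

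Gronich and Vardi (2026a), henceforth GV, identified this problem for Adam (Kingma and Ba, 2015) and Muon (Jordan et al., 2024). They defined *approximate steepest descent*, proved that its directional limits are KKT directions, and showed that these optimizers satisfy the definition. We keep that plan and simplify each of its three substantial steps.

1. **Stationarity.** If the limit were not a KKT direction, the loss would decay faster than the growth of the parameters allows. This gives explicit multipliers, with no approximate KKT points, constraint qualification or soft-margin dynamics.
2. **Momentum.** One stable linear differential equation shows that both moment estimates track the gradient. We make no case distinctions among examples, coordinates or times.
3. **Adam.** The bound on Adam's average step follows by differentiating $\log\big(v-\frac{c_2}{c_1}m^2\big)$.

For smooth models, the proof uses only calculus and compactness.

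### Related Work

Soudry et al. (2018) established the $\ell_2$ max-margin bias of gradient descent for linear predictors. Nacson et al. (2019), Lyu and Li (2020) and Ji and Telgarsky (2020) treated homogeneous networks. General steepest descent was analyzed by Gunasekar et al. (2018) for linear predictors and by Tsilivis et al. (2026) for homogeneous networks. The linear cases of Adam and Muon are due to Zhang et al. (2024) and Fan et al. (2025).

The closest work is GV. Besides the statements and the overall plan, we take from it the observation that the loss weights have vanishing logarithmic derivatives, and the device of freezing the model gradients at their limits.

Comparing the logarithm of the loss with the distance traveled is classical for linear predictors (Telgarsky, 2013; Gunasekar et al., 2018). GV's Lemma C.10 uses an $L$-th root version of this comparison to obtain rates for exact steepest descent. We use it to obtain stationarity itself.

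Reading multipliers off the limiting weights of the support vectors is also an established idea (e.g., Nacson et al., 2019). It appears again in the proof of Theorem D.23 of Gronich and Vardi (2026b), a follow-up on how Adam's bias depends on the schedule. We have consulted only an excerpt of that paper, so our detailed comparisons are with GV.

Xie and Li (2024, Lemma 4.2) bounded Adam's average step. Versions of this bound appear in Zhang et al. (2024) and GV, and we give a different proof of it. For equal momentum rates, our potential is the variance estimate $v-m^2$ of Balles and Hennig (2018). In that case our identity (7) is the continuous form of Proposition 1 of Orvieto and Gower (2025).

## 2 Preliminaries

### 2.1 Setting and Notations

Fix examples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, and a model $f(x;\theta)$ with $\theta\in\mathbb R^p$. Put

$$z_i(\theta)=y_if(x_i;\theta),\qquad \mathcal L(\theta)=\sum_{i=1}^n\ell(z_i(\theta)),\qquad \ell=e^{-\varphi}.$$

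Here $\varphi\in C^2(\mathbb R)$ has bounded derivatives $\varphi'>0$ and $\varphi''\ge0$. The exponential and logistic losses are of this form. With $b=\lim_{z\to\infty}\varphi'(z)$, we have

$$0<\varphi'(0)\le\varphi'(z)\le b\quad(z\ge0),\qquad \varphi(z)\sim bz\quad(z\to\infty).\tag{1}$$

The dual of a norm $\|\cdot\|$ is written $\|\cdot\|_\star$. Trajectories are *arcs*, meaning locally absolutely continuous maps on $[0,\infty)$. Differential relations hold almost everywhere. Along a trajectory, limits and the symbols $o,O,\Theta,\sim$ refer to $t\to\infty$ outside a null set. We often omit the subscript $t$.

### 2.2 Optimizers

Let $g_t=\nabla\mathcal L(\theta_t)$, and let $\eta(t)>0$ be a locally integrable learning rate. For rates $c_1,c_2>0$, the moment estimates are defined coordinatewise by

$$\dot m=c_1(g-m),\qquad \dot v=c_2(g^2-v),\qquad m_0=v_0=0.\tag{2}$$

**Momentum Steepest Descent (MSD):**

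$$\dot\theta=-\nu u,\qquad \|u\|\le1,\qquad\langle u,m\rangle=\|m\|_\star.\tag{3}$$

The *normalized* version has $\nu=\eta$, and the *unnormalized* version has $\nu=\eta\|m\|_\star$. Signum is normalized MSD for $\|\cdot\|_\infty$. On one matrix, Muon with exact orthogonalization takes $u=UV^\top$, where $m=U\Sigma V^\top$ is a reduced SVD. It is therefore normalized MSD for the spectral norm $\|\cdot\|_{\rm sp}$.

**Adam** (with bias correction and without a stability constant):

$$\dot\theta=-\eta\,\chi\,\frac m{\sqrt v},\qquad \chi_t=\frac{\sqrt{1-e^{-c_2t}}}{1-e^{-c_1t}}.\tag{4}$$

**Composite optimizers.** Split $\theta$ into blocks $\theta^1,\dots,\theta^K$. Block $k$ has its own momentum rates and the learning rate $\alpha_k\eta(t)$, where $\alpha_k>0$. It runs either normalized MSD for a norm $\|\cdot\|_{(k)}$, or Adam, in which case we set $\|\cdot\|_{(k)}=\|\cdot\|_\infty$. The associated norm and its dual are

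$$\|\theta\|=\max_k\frac{\|\theta^k\|_{(k)}}{\alpha_k},\qquad \|g\|_\star=\sum_k\alpha_k\|g^k\|_{(k),\star}.\tag{5}$$

The second formula holds because the unit ball is a product of balls of radii $\alpha_k$.

### 2.3 Assumptions

We use GV's assumptions.

- **(M1)** Each $f(x_i;\cdot)$ is $C^1$.
- **(M2)** For some $L\ge1$, $f(x;s\theta)=s^Lf(x;\theta)$ for all $s>0$.
- **(LR-MSD)** $\int_0^\infty\eta=\infty$ and $\eta(t)=o(t^{1/L-1})$.
- **(LR-Adam)** (LR-MSD) holds and $\eta$ is non-increasing.
- **(T1)** $\|\theta_t\|$ is eventually bounded away from zero.
- **(T2)** $\theta_t/\|\theta_t\|$ is eventually defined and converges to some $\bar\theta$ with $\gamma:=\min_iz_i(\bar\theta)>0$.
- **(A)** In every coordinate trained by Adam, $v_t>0$ for all $t>0$.

Assumption (A) only says that (4) is defined. It follows from GV's assumption (A1), which bounds each coordinate of $g_t^2$ away from zero on an initial interval.

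### 2.4 Margin Maximization and KKT Conditions

The max-margin problem for $\|\cdot\|$ is

$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad z_i(\theta)\ge1\ \text{ for all } i.\tag{6}$$

A feasible $\theta$ is a *KKT point* if there are $\lambda_i\ge0$, vanishing whenever $z_i(\theta)>1$, such that

$$\sum_i\lambda_i\nabla z_i(\theta)\ \in\ \partial\tfrac12\|\theta\|^2=\big\{\xi:\ \|\xi\|_\star\le\|\theta\|,\ \langle\xi,\theta\rangle=\|\theta\|^2\big\}.$$

A *KKT direction* is a positive multiple of a KKT point. Multiplying the norm by a constant does not change the KKT directions.

## 3 Results

The results below are GV's, with their statements on Adam and composite optimizers merged into one. Section 5 explains the new argument, and the appendix gives it in full.

### 3.1 Approximate Steepest Descent

**Definition 3.1** (GV, Definition 5.1 with $R_{\max}\le1$). An arc $\theta_t$ is an *approximate steepest descent* for $\|\cdot\|$ if some locally integrable $\nu\ge0$, with $N_t=\int_0^t\nu$, satisfies:

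- **(S1)** $N_t\to\infty$;
- **(S2)** $\|\theta_t\|\le(1+o(1))N_t$;
- **(S3)** $-\langle g_t,\dot\theta_t\rangle\ge(1-o(1))\,\nu_t\|g_t\|_\star$.

**Theorem 3.2** (GV, Theorem C.17). *Under (M1), (M2) and (T2), the limit $\bar\theta$ of an approximate steepest descent is a KKT direction of (6).*

### 3.2 Momentum Steepest Descent

**Theorem 3.3** (GV, Theorem 3.2). *Let $\theta_t$ follow normalized or unnormalized MSD for $\|\cdot\|$. Under (M1), (M2), (LR-MSD), (T1) and (T2), $\bar\theta$ is a KKT direction of (6).*

### 3.3 Adam, Muon, Muon-Signum and Muon-Adam

**Theorem 3.4.** *Let $\theta_t$ follow a composite optimizer, and assume (M1), (M2), (LR-MSD), (T1) and (T2). If there are Adam blocks, assume also (LR-Adam), (A), and $c_1\ge c_2$ in each of them. Then $\bar\theta$ is a KKT direction of (6) for the norm (5).*

The table lists the special cases. Here $W_k$ are the weight matrices, $a$ collects the other parameters, and $\eta_0^M,\eta_0^A$ are the base learning rates of Muon and Adam.

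| Optimizer | Norm, up to a constant factor | Statement in GV |
|---|---|---|
| Muon | $\max_k\Vert W_k\Vert_{\rm sp}$ | Corollary 3.3 |
| Muon-Signum | $\max\{\max_k\Vert W_k\Vert_{\rm sp},\ \Vert a\Vert_\infty\}$ | Corollary 3.4 |
| Adam | $\Vert\theta\Vert_\infty$ | Theorem 3.5 |
| Muon-Adam | $\max\{(\eta_0^A/\eta_0^M)\max_k\Vert W_k\Vert_{\rm sp},\ \Vert a\Vert_\infty\}$ | Theorem 3.6 |

GV also record a momentum-free result, their Theorem 3.1, which they note follows from Tsilivis et al. (2026) by a change of time. We neither use nor reprove it.

## 4 Non-Smooth Models

GV also consider the assumption **(M1-Weak)** that each $f(x_i;\cdot)$ is locally Lipschitz and Whitney $C^1$-stratifiable. Gradients, including those in the KKT conditions, are then replaced by choices of Clarke subgradients. As recalled in Appendix A, a choice $g_t\in\partial\mathcal L(\theta_t)$ can be written as

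$$g_t=\|\theta_t\|^{L-1}\sum_i\ell'(z_i(\theta_t))\,h_i(t),\qquad h_i(t)\in\partial z_i\big(\theta_t/\|\theta_t\|\big).$$

Their additional hypothesis is:

- **(T3)** Each $h_i(t)$ converges.

For smooth models, (T3) follows from (T2) and continuity of the gradient. Our proofs cover both settings at once. Thus, as in GV, *Theorem 3.2 holds with (M1-Weak) in place of (M1), and Theorems 3.3 and 3.4 hold with (M1-Weak) and (T3) in place of (M1).*

## 5 Main Proof Ideas

### 5.1 Comparing Growth Rates

Write $-g=wh$, where $w>0$ and $h$ is a convex combination of the $h_i$. Every limit point $\bar h$ of $h$ involves only support vectors, so Euler's identity gives $\langle\bar h,\bar\theta\rangle=L\gamma$. Such a limit point certifies the KKT conditions as soon as $\|\bar h\|_\star\le L\gamma$.

To find one, we estimate $\|\theta\|$ from the loss:

$$\rho:=\left(\frac{\log(1/\mathcal L)}{b\gamma}\right)^{1/L}\sim\|\theta\|,\qquad \dot\rho\ge(1-o(1))\,\nu\,\frac{\|h\|_\star}{L\gamma}.$$

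By (S2), $\rho$ cannot outgrow $\int\nu$, and hence $\liminf\|h\|_\star\le L\gamma$. This replaces GV's construction of an aligned subsequence and their passage through approximate KKT points (their statements C.6–C.8 and C.16).

### 5.2 Momentum-Gradient Relations

A coordinate of $g$ may vanish or change sign, which makes the ratio $m/g$ awkward. We instead write a differential equation for the momentum error divided by $w$. It has the form $\dot\Delta=-(c+o(1))\Delta+o(1)$, so $\Delta\to0$. This replaces GV's ratio asymptotics for moving averages and their application to every example and pair of examples (B.5–B.8 and most of C.19).

All later errors are also $o(w)$, so they can be summed over coordinates and blocks. In particular, Muon-Adam needs no separate argument.

### 5.3 A Potential for Adam

Adam's ratio $u=m/\sqrt v$ can exceed $1$ in absolute value, which threatens (S2). We bound the excess by a derivative:

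$$|u|\le1+\frac12\Big(\frac1{c_2}-\frac1{c_1}\Big)\frac d{dt}\log\Big(v-\frac{c_2}{c_1}m^2\Big).$$

The logarithm is bounded above, so the integral of the last term against a non-increasing $\eta$ is bounded above too. This replaces the Cauchy–Schwarz and double-integral estimates in GV's Lemmas B.4 and B.10.

## 6 Conclusion

Given directional convergence, the max-margin bias of Adam and Muon reduces to a comparison of two growth rates. The proof also separates the roles of the hypotheses. Decay of the learning rate makes momentum track the gradient, while monotonicity of the learning rate and $c_1\ge c_2$ control the size of Adam's steps. We do not address whether (T2), or (T3) for non-smooth models, can be removed.

## Appendix A. Subgradients and Chain Rule

We use four facts about the model. Under (M1) and (M2), where $\partial z_i=\{\nabla z_i\}$, they are elementary calculus.

- **(F1)** $\partial\mathcal L(\theta)\subseteq\sum_i\ell'(z_i(\theta))\,\partial z_i(\theta)$.
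- **(F2)** The map $\partial z_i$ is locally bounded and has a closed graph.
- **(F3)** $\partial z_i(s\theta)=s^{L-1}\partial z_i(\theta)$ for $s>0$, and $\langle\xi,\theta\rangle=Lz_i(\theta)$ for all $\xi\in\partial z_i(\theta)$.
- **(F4)** Along an arc, for almost every $t$, $\frac d{dt}z_i(\theta_t)=\langle\xi,\dot\theta_t\rangle$ for all $\xi\in\partial z_i(\theta_t)$.

Under (M1-Weak) and (M2), they hold for the Clarke subdifferential. See Clarke (1990, Sections 2.1 and 2.3) for (F1) and (F2), Lyu and Li (2020, Theorem B.2) for (F3), and Davis et al. (2020, Theorem 5.8) for (F4).

## Appendix B. Momentum (EMA)

Both lemmas concern real-valued functions of time.

**Lemma B.1** (Tracking). *Let $\mu$, $\tilde q$ and $w>0$ be locally absolutely continuous for large $t$, and let $\dot\mu=c(q-\mu)$ with $c>0$. If $q-\tilde q$, $\dot{\tilde q}$ and $\dot w$ are all $o(w)$, then $\mu=q+o(w)$.*

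*Proof.* The function $\Delta=(\mu-\tilde q)/w$ satisfies

$$\dot\Delta=-\Big(c+\frac{\dot w}w\Big)\Delta+\frac{c(q-\tilde q)-\dot{\tilde q}}w=-(c+o(1))\Delta+o(1).$$

For each $\varepsilon>0$, we therefore eventually have $\frac d{dt}|\Delta|\le-\frac c2|\Delta|+\varepsilon$, which gives $\limsup|\Delta|\le2\varepsilon/c$. Hence $\mu=\tilde q+o(w)=q+o(w)$. ∎

**Lemma B.2** (Adam's step size). *Let $g$ be bounded and measurable. Let $m,v$ solve (2) with $c_1\ge c_2$, and assume $v_t>0$ for $t>0$. Then $u=m/\sqrt v$ is bounded, and every non-increasing $\eta>0$ satisfies*

$$\int_1^t\eta|u|\le\int_1^t\eta+O(1).$$

*Proof.* Put $\kappa=c_2/c_1\le1$ and $D=v-\kappa m^2$. By (2),

$$\frac{\dot D}{c_2}=(g-m)^2+m^2-v=(g-m)^2+(1-\kappa)m^2-D.\tag{7}$$

Since $D_0=0$, the last expression gives

$$D_t\ge\int_0^tc_2e^{-c_2(t-s)}(g_s-m_s)^2\,ds.$$

This integral is positive for $t>0$. Otherwise $g=m$ almost everywhere on $[0,t]$, and (2) would force $m=g=0$ there and $v_t=0$. Thus $D=v(1-\kappa u^2)>0$, so $u^2<1/\kappa$.

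The middle expression in (7) gives $\dot D\ge c_2v(u^2-1)$. Consequently,

$$\frac{1-\kappa}{c_2}\cdot\frac{\dot D}D\ \ge\ \frac{(1-\kappa)(u^2-1)}{1-\kappa u^2}\ =\ u^2-1+\frac{\kappa(u^2-1)^2}{1-\kappa u^2}\ \ge\ 2(|u|-1).$$

Multiply by $\eta$ and integrate over $[1,t]$. Since $\eta$ is positive and non-increasing, the second mean value theorem for integrals provides $\tau\in[1,t]$ with

$$\int_1^t\eta\,\frac{\dot D}D=\eta(1)\int_1^\tau\frac{\dot D}D=\eta(1)\log\frac{D_\tau}{D_1}.$$

This is bounded above uniformly in $t$, because $D\le v\le\sup g^2$. ∎

## Appendix C. Proof Details

### C.1 The Gradient as a Weighted Average

Throughout, (T2) holds and $t$ is large. Write $r=\|\theta_t\|$ and $z_i=z_i(\theta_t)$. By homogeneity,

$$z_i=\big(z_i(\bar\theta)+o(1)\big)r^L\ge\tfrac\gamma2r^L>0.\tag{8}$$

Define

$$w_i=r^{L-1}\varphi'(z_i)\ell(z_i),\qquad w=\sum_iw_i,\qquad\pi_i=\frac{w_i}w.$$

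By (F1) and (F3),

$$-g=wh,\qquad h=\sum_i\pi_ih_i,\qquad h_i\in\partial z_i(\theta_t/r).$$

The $h_i$ are bounded by (F2). By (F3) and (8), $\|h\|_\star\ge\langle h,\theta_t/r\rangle\ge L\gamma/2$. Therefore

$$\|h\|_\star=\Theta(1),\qquad\|g\|_\star=\Theta(w).\tag{9}$$

The functions of $\theta_t$ that we differentiate below are locally Lipschitz in $\theta_t$, so they are locally absolutely continuous in $t$.

### C.2 Approximate Steepest Descent

*Proof of Theorem 3.2.* Put $F=\log(1/\mathcal L(\theta_t))$. We have $w=b_tr^{L-1}\mathcal L$, where $b_t=\sum_i\varphi'(z_i)\ell(z_i)/\mathcal L$ is a weighted average of the numbers $\varphi'(z_i)\ge\varphi'(0)$. By (F1), (F4) and (S3),

$$\dot F=\frac{-\langle g,\dot\theta\rangle}{\mathcal L}\ge(1-o(1))\,\nu\,b_t\,r^{L-1}\|h\|_\star.\tag{10}$$

*Step 1: the norm diverges.* By (10) and (8), the loss is eventually non-increasing and strictly below $n\ell(0)=\mathcal L(0)$. By continuity of $\mathcal L$, $r$ is then bounded away from zero. Now (9) and (10) give $\dot F\ge c\nu$ eventually, for some $c>0$. By (S1), $F\to\infty$, and hence $r\to\infty$. It follows from (1) and (8) that

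$$b_t\to b,\qquad \varphi(z_i)\sim b\,z_i(\bar\theta)\,r^L,\qquad F=\min_i\varphi(z_i)+O(1)\sim b\gamma r^L.\tag{11}$$

*Step 2: $\liminf\|h\|_\star\le L\gamma$.* Let $\rho=(F/(b\gamma))^{1/L}$. By (10) and (11), $\rho\sim r$ and

$$\dot\rho=\frac{\dot F}{Lb\gamma\rho^{L-1}}\ge(1-o(1))\,\nu\,\frac{\|h\|_\star}{L\gamma}.$$

If the claim failed, then eventually $\dot\rho\ge(1+\delta)\nu$ for some $\delta>0$. Integrating and using (S1), we would get $\liminf r/N\ge1+\delta$, contrary to (S2).

*Step 3: the multipliers.* By Step 2 and compactness, there is a sequence of times tending to infinity along which $\pi_i\to\bar\pi_i$ and $h_i\to\bar h_i$ for all $i$, and for which $\bar h=\sum_i\bar\pi_i\bar h_i$ satisfies $\|\bar h\|_\star\le L\gamma$. By (F2), $\bar h_i\in\partial z_i(\bar\theta)$. If $z_i(\bar\theta)>\gamma$, then (11) gives

$$\pi_i=\frac{\varphi'(z_i)}{b_t}\,e^{F-\varphi(z_i)}\to0.$$

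So $\bar\pi$ is a probability vector supported on $\{i:z_i(\bar\theta)=\gamma\}$, and (F3) yields $\langle\bar h,\bar\theta\rangle=L\gamma$.

Set $s=\gamma^{-1/L}$, $\theta^*=s\bar\theta$ and $\lambda_i=s^2\bar\pi_i/L$. Then $\theta^*$ is feasible, $\lambda_i=0$ whenever $z_i(\theta^*)>1$, and $s^{L-1}\bar h_i\in\partial z_i(\theta^*)$. The vector

$$\xi=\sum_i\lambda_i\,s^{L-1}\bar h_i=\frac{s\,\bar h}{L\gamma}$$

satisfies $\|\xi\|_\star\le s=\|\theta^*\|$ and $\langle\xi,\theta^*\rangle=s^2$. Thus $\theta^*$ is a KKT point. ∎

### C.3 Momentum Steepest Descent

From now on we also use (T1) and (T3). Recall that (T3) is automatic for smooth models.

By (1) and (8), $w\le nb\,\ell(0)\,r^{L-1}e^{-\varphi'(0)\gamma r^L/2}$, which is a bounded function of $r$. Using (9) for large times and local boundedness for the others, we conclude that

$$g\text{ is bounded on }[0,\infty).\tag{12}$$

**Lemma C.1.** *If $\|\dot\theta\|=o(t^{1/L-1})$, then in every coordinate, and for any momentum rates,*

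$$m=g+o(w),\qquad\sqrt v=|g|+o(w).$$

*Proof.* Integration gives $r=O(t^{1/L})$, so $\dot z_i=r^{L-1}\langle h_i,\dot\theta\rangle\to0$. By (T1), also $|\dot r|/r\le\|\dot\theta\|/r\to0$. By (1) and boundedness of $\varphi''$,

$$\frac{\dot w_i}{w_i}=(L-1)\frac{\dot r}r+\Big(\frac{\varphi''(z_i)}{\varphi'(z_i)}-\varphi'(z_i)\Big)\dot z_i\to0.$$

Let $\tilde g=-\sum_iw_i\bar h_i$, where $\bar h_i=\lim h_i$. Then $g-\tilde g$, $\dot{\tilde g}$ and $\dot w$ are $o(w)$, so Lemma B.1 gives $m=g+o(w)$.

Since $g$ and $\tilde g$ are $O(w)$, the quantities $g^2-\tilde g^2$, $\frac d{dt}\tilde g^2$ and $\frac d{dt}w^2$ are $o(w^2)$. Lemma B.1 with scale $w^2$ gives $v=g^2+o(w^2)$. Finally, $\big|\sqrt v-|g|\big|\le|v-g^2|^{1/2}=o(w)$. ∎

*Proof of Theorem 3.3.* We verify (S1)–(S3) with the $\nu$ of (3). By (12), $m$ is bounded. In both versions of MSD we thus have $\|\dot\theta\|\le\nu=O(\eta)$, so Lemma C.1 applies and

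$$\langle u,g\rangle=\langle u,m\rangle+o(w)=\|m\|_\star+o(w)=\|g\|_\star+o(w).\tag{13}$$

Together with (9), this gives (S3). Since $r\le\|\theta_0\|+N_t$, condition (S2) follows from (S1).

In the normalized case, (S1) is assumed. In the unnormalized case, suppose $N$ were bounded. Then $r=\Theta(1)$ by (T1), so $w=\Theta(1)$. By Lemma C.1 and (9), $\|m\|_\star=\Theta(1)$. This makes $\nu=\Theta(\eta)$, contradicting $\int_0^\infty\eta=\infty$. So (S1) holds, and Theorem 3.2 applies. ∎

### C.4 Adam and Composite Optimizers

*Proof of Theorem 3.4.* Take $\nu=\eta$, so that (S1) holds. By (3) in the MSD blocks, and by (12) and Lemma B.2 in the Adam blocks, $\|\dot\theta\|=O(\eta)$. Hence Lemma C.1 applies. We claim that every block satisfies

$$-\langle g^k,\dot\theta^k\rangle=\alpha_k\eta\,\big(\|g^k\|_{(k),\star}+o(w)\big),\qquad \|\theta^k_t\|_{(k)}\le\alpha_k(1+o(1))N_t.\tag{14}$$

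For an MSD block, the first relation is the computation (13) within that block. The second follows from $\|\dot\theta^k\|_{(k)}\le\alpha_k\eta$.

For an Adam block, fix a coordinate, put $u=m/\sqrt v$, and write $\approx$ for equality up to $o(w)$. Lemma C.1 gives $m\approx g$ and $|m|\approx|g|\approx\sqrt v$. Since $u$ is bounded, $g=O(w)$ and $\chi\to1$,

$$\chi ug\approx um=|u|\,|m|\approx|u|\sqrt v=|m|\approx|g|.$$

Summing over the coordinates of the block gives the first relation. For the second, Lemma B.2 shows that during $[1,t]$ each coordinate moves by at most

$$\alpha_k\int_1^t\eta\chi|u|=\alpha_k\int_1^t\eta\,\big(|u|+o(1)\big)\le\alpha_k(1+o(1))N_t.$$

This proves (14). By (5) and (9), summing the first relation over $k$ gives (S3). Dividing the second by $\alpha_k$ and maximizing over $k$ gives (S2). Theorem 3.2 completes the proof. ∎
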